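# BOUNDED-TIME ALGEBRAIC SIMULATION OF KILLED BROWNIAN BRIDGES

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask for which killing regions the survival of a Brownian bridge can be simulated exactly with a bounded number of normal variates, algebraic operations and comparisons. A region is any connected open set which equals the interior of its closure. In every dimension we prove that such an algorithm can exist only for a cone assembled from chambers of a finite reflection group. This excludes double barriers, curved barriers and all bounded regions. In every dimension we construct such algorithms for orthogonal products of lines, reflection chambers and planar wedges whose angle is a rational multiple of $\pi$. In dimensions at most three we prove that there are no other cases. In those dimensions these products are also the only semialgebraic regions whose survival probabilities satisfy linear differential equations in time with polynomial coefficients.

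*Keywords:* Exact simulation; Brownian bridge; killing region; holonomic function; reflection group

2020 Mathematics Subject Classification: Primary 65C05; Secondary 60J65, 35K08

## 1. Introduction

Exact Monte Carlo methods for killed diffusions first reveal the path at finitely many times, and then decide whether the Brownian bridges between these times have survived. This paper concerns the second step.

Let $D\subset\mathbb R^d$ be open. Write $p_t(x,y)$ for the transition density of standard Brownian motion and $p^D_t(x,y)$ for that of Brownian motion killed on leaving $D$. The bridge from $x$ to $y$ of duration $t$ stays in $D$ with probability

$$s_D(t;x,y)=\frac{p^D_t(x,y)}{p_t(x,y)},\tag{1}$$

which we set to $0$ unless $x,y\in D$. For a single barrier, $D=(0,\infty)$, we have $s_D=1-e^{-2xy/t}$. It is therefore enough to draw a standard exponential variable $E$ and to declare survival if

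$$E<2xy/t.\tag{2}$$

For a double barrier, Casella and Roberts (2008) compare a uniform variable with successive upper and lower bounds on $s_D$. Their Proposition 2 gives exponential moments for the number of comparisons, but this number is unbounded. They attribute the difference to the lack of a closed formula, and they end by raising the problem of general killing regions in higher dimensions.

Is the loop in their double barrier algorithm necessary? More generally, which regions admit a test like (2), whose running time has a deterministic bound?

### 1.1. Background

The skeletons used by Casella and Roberts come from the exact algorithm of Beskos *et al.* (2006). Finite formulas for $s_D$ come mainly from the method of images, whose scope was determined by Keller (1953); see Grabiner (1999) for Weyl chambers and Escobar *et al.* (2013) for three correlated Brownian motions. A general planar wedge has a Bessel series (Iyengar (1985)), and Bras and Kohatsu-Higa (2023) gave recursive simulation algorithms for it. The failure of the method of images does not exclude some other finite procedure. Indeed, we shall construct one for wedges such as that of angle $2\pi/3$.

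Generators without loops were studied by Devroye (1996), (2026), for laws on the line. Our obstruction to them is holonomicity, or D-finiteness, which serves as the notion of closed form in the enumeration of walks in cones. There, finite groups and rational exponents are familiar criteria (Bousquet-Mélou and Mishna (2010), Bostan *et al.* (2014)). In three dimensions they lead to the eigenvalues of spherical triangles, which are rarely explicit; see Bogosel *et al.* (2020), Hillairet *et al.* (2021) and Gohier *et al.* (2025). These works start from an orthant and concern lattice walks. Here the shape of the region is unknown, and we need a sampler as well as a formula.

### 1.2. A new approach

We consider connected open sets equal to the interior of their closure. We consider algorithms which use a bounded number of normal variates, algebraic operations and comparisons, and call them *bounded tests*. There are three results.

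- In any dimension, a region with a bounded test is a cone assembled from chambers of a finite reflection group (Theorem 1). In particular, no bounded test exists for a double barrier.
- In any dimension, every orthogonal product of lines, chambers and planar wedges of angle in $\pi\mathbb Q$ has a bounded test (Theorem 2).
- In dimensions at most three, these products are the only regions with a bounded test (Theorem 3).

A bounded test forces $s_D$ to satisfy a differential equation in $t$. Near a curved part of the boundary this equation would pass to the Laplace transform of the Brownian excursion area, which satisfies none. Across a flat part the equation can be reflected, and it then acquires every image of the Gaussian kernel as a solution. Its order therefore bounds the number of images.

Section 2 makes this argument precise, and Section 3 gives the algorithms. Section 4 completes the classification for $d\le3$. Examples and remaining questions are in Sections 5 and 6. Three lemmas are proved in the appendices.

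## 2. Theoretical framework

### 2.1. The model

A *region* is a nonempty connected open set $D\subset\mathbb R^d$ which equals the interior of its closure. A set is *semialgebraic* if it is a finite Boolean combination of sets defined by real polynomial inequalities. A function is semialgebraic if its graph is. We use the standard properties of such sets (van den Dries (1998)), in particular their stability under first-order definitions.

**Definition 1.** A *bounded test* for $D$ is a semialgebraic set $\mathcal A\subset(0,\infty)\times\mathbb R^d\times\mathbb R^d\times\mathbb R^n$ such that, for a standard normal vector $\zeta\in\mathbb R^n$,

$$\Pr\big((t,x,y,\zeta)\in\mathcal A\big)=s_D(t;x,y)\quad\text{for all }t,x,y.$$

Equivalently, it is a program with a deterministic bound on its running time which uses real constants, arithmetic, roots of polynomials, comparisons and normal variates. Exponential, uniform and Cauchy variates are available as $(\zeta_1^2+\zeta_2^2)/2$, $E/(E+E')$ and $\zeta_1/\zeta_2$. Thus (2) is a bounded test. The floor function and the evaluation of transcendental functions are not among the permitted operations.

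**Definition 2.** A locally integrable function $f$ on $(0,\infty)$ has *complexity at most $m$* if the distributions $t^if^{(j)}$, $0\le i,j\le m$, are linearly dependent. It is *holonomic* if its complexity is finite. A region is *holonomic* if $t\mapsto s_D(t;x,y)$ is holonomic for all $x,y\in D$.

Holonomic analytic functions are stable under sums, products and algebraic changes of variable (Stanley (1980)). They include all expressions built by sums and products from exponentials, Bessel functions and normal distribution functions of algebraic arguments. By (1), $s_D$ is holonomic in $t$ if and only if $p^D$ is.

### 2.2. Preliminaries

We use two standard facts. The kernel $p^D$ is real analytic on $(0,\infty)\times D\times D$. It extends analytically in $x$, by odd reflection, across any flat part of the boundary which has $D$ on one side.

**Lemma 1.** *(a) Suppose that $s_D(\cdot\,;x,y)$ is holonomic for a set of pairs $(x,y)\in D\times D$ of positive measure. Then there is an $m$ such that $s_D$ and $p^D$ have complexity at most $m$ for all $x,y\in D$.*

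*(b) Suppose that each $f_k$ has complexity at most $m$, and that $c_kf_k(\tau_kt)\to f(t)$ pointwise and locally boundedly, where $c_k\in\mathbb R$ and $\tau_k>0$. Then $f$ has complexity at most $m$.*

*Proof.* (a) Let $f$ be $s_D$ or $p^D$. The Gram determinant in $L^2[1,2]$ of the functions $t^i\partial_t^jf$, $0\le i,j\le m$, is analytic in $(x,y)$. It vanishes exactly when the complexity is at most $m$. For some $m$ it vanishes on a set of positive measure, and hence on the connected set $D\times D$.

(b) Rescaling does not increase complexity. Normalise the coefficient vectors of the linear relations, take a convergent subsequence, and pass to the limit in the sense of distributions. ∎

**Proposition 1.** *A region with a bounded test is semialgebraic and holonomic.*

*Proof.* A point $x$ belongs to $D$ exactly when the fibre of $\mathcal A$ over $(1,x,x)$ has positive measure. For a semialgebraic fibre this means nonempty interior, which is a first-order condition. So $D$ is semialgebraic.

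Fix $x$ and $y$. Up to a null set, the corresponding section of $\mathcal A$ is a finite disjoint union of sets $\{f_1>0,\dots,f_k>0\}$, with $f_i$ polynomials in $(t,\zeta)$. The indicator of such a set is a holonomic distribution, and this property survives multiplication by $e^{-|\zeta|^2/2}$ and integration in $\zeta$ (Bernstein (1972), Oaku (2013)). That is,

$$t\mapsto\int\prod_i\mathbf 1_{\{f_i(t,\zeta)>0\}}\,e^{-|\zeta|^2/2}\,d\zeta$$

is annihilated by a nonzero differential operator with polynomial coefficients. The same then holds for the finite sum $s_D$. ∎

### 2.3. Curved barriers

Let $\psi(u)=\mathrm E[e^{-u\mathsf A}]$, where $\mathsf A$ is the area under the standard Brownian excursion. This function is entire. Darling (1983) and Louchard (1984) showed that

$$\psi(u)=\sqrt{2\pi}\,u\sum_{j\ge1}\exp(-\mu_ju^{2/3}),\qquad u>0,\tag{3}$$

where $0<\mu_1<\mu_2<\cdots$ are $2^{-1/3}$ times the absolute values of the zeros of the Airy function. The connection between parabolic barriers and Airy functions used below is classical (Groeneboom (1989)).

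**Proposition 2.** *Let $D$ be a holonomic region which coincides near the origin with $\{x_d>\varphi(x_1,\dots,x_{d-1})\}$. Suppose that $\varphi$ is $C^2$, $\varphi(0)=0$ and $\nabla\varphi(0)=0$. Then the Hessian of $\varphi$ vanishes at $0$.*

*Proof.* Suppose not. After a rotation, $\partial_1^2\varphi(0)=-2c\ne0$. For $a>0$ put

$$x^\varepsilon=\varepsilon^2a\,e_d,\qquad y^\varepsilon=\varepsilon e_1+\varepsilon^2(a-c)e_d.$$

These points lie in $D$ for small $\varepsilon$. The bridge between them of duration $\varepsilon^4t$ can be written as $(1-s)x^\varepsilon+sy^\varepsilon+\varepsilon^2\sqrt t\,\beta(s)$, $0\le s\le1$, with $\beta$ a standard bridge. Along this path $\varepsilon^{-2}(x_d-\varphi)$ converges uniformly to $X(s)-cs(1-s)$, where $X=a+\sqrt t\,\beta_d$. The minimum of the limit is almost surely nonzero. Hence $s_D(\varepsilon^4t;x^\varepsilon,y^\varepsilon)$ converges to

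$$\begin{aligned}F_a(t)&=\Pr\big(X(s)>cs(1-s)\text{ for all }s\big)\\&=e^{(2ca-c^2/6)/t}\,\mathrm E\Big[\exp\Big(-\frac{2c}{t}\int_0^1X\Big);\ \min X>0\Big],\end{aligned}$$

where the second line is the Cameron–Martin formula.

The event $\{\min X>0\}$ has probability $1-e^{-2a^2/t}$. Given this event, $X$ is a three-dimensional Bessel bridge. Writing it as the norm of a three-dimensional Brownian bridge couples it, within distance $a$, to $\sqrt t$ times an excursion. Therefore, locally uniformly in $t$,

$$\frac{F_a(t)}{2a^2}\to t^{-1}e^{-c^2/(6t)}\,\psi\big(2c/\sqrt t\big)\qquad\text{as }a\downarrow0.$$

Apply Lemma 1(a) once and Lemma 1(b) twice. The limit is holonomic, so $\psi$ satisfies a linear equation with polynomial coefficients on a half-line. Since $\psi$ is entire, it does so everywhere.

By (3), $\sum_je^{-\mu_jv}$ is then annihilated by a nonzero operator $\sum_iv^iQ_i(d/dv)$, with $Q_i$ polynomials. This says that

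$$\sum_je^{-\mu_jv}\sum_iv^iQ_i(-\mu_j)=0.$$

Letting $v\to\infty$ gives $Q_i(-\mu_j)=0$ for all $i$, successively for $j=1,2,\dots$. So every $Q_i$ vanishes, which is a contradiction. ∎

### 2.4. Flat barriers

A *chamber* of a finite reflection group is a connected component of the complement of its mirrors.

**Theorem 1.** *Let $D\subset\mathbb R^d$ be a semialgebraic holonomic region. Then $D$ is the interior of a union of closed chambers of a finite group generated by reflections. In particular, $D$ is a cone. The conclusion holds for every region with a bounded test.*

*Proof.* Let $\Sigma$ be the set of points near which $\partial D$ is a $C^2$ hypersurface. It has finitely many components, and $\partial D\setminus\Sigma$ has dimension at most $d-2$. Since $D$ is the interior of its closure, it lies on exactly one side of $\Sigma$. For the same reason $\partial D$ disconnects every ball centred on it, so $\Sigma$ is dense in $\partial D$.

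By Proposition 2, each component of $\Sigma$ lies in a hyperplane. Let $G$ be the group generated by the reflections in these hyperplanes. We show that $G$ is finite.

*Step 1: an equation which is even across the boundary.* Take $m$ from Lemma 1, fix $y\in D$, and put $u(t,x)=p^D_t(x,y)$. Let $\Gamma(x)$ be the Gram matrix in $L^2[1,2]$ of the functions $t^i\partial_t^ju(\cdot,x)$, $0\le i,j\le m$. It is singular for every $x$. Let $r$ be its maximal rank.

Choose a principal $r\times r$ minor which does not vanish identically, and border it by one more row and the corresponding column. The cofactors of the added row give an operator

$$L_x=\sum_{i,j\le m}a_{ij}(x)\,t^i\partial_t^j\quad\text{with}\quad L_xu(\cdot,x)=0\ \text{ for all }x\in D.$$

The vector $a(x)=(a_{ij}(x))$ is not identically zero, and its entries are polynomials in those of $\Gamma(x)$. Now $u$ extends oddly across $\Sigma$, and $\Gamma$ is quadratic in $u$. Hence $a$ extends analytically and *evenly* across $\Sigma$.

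For $w\in\mathbb R^d$ write

$$L_x\,p_t(x,w)=p_t(x,w)\,R\big(t;a(x),|x-w|^2\big).$$

Here $R$ is a Laurent polynomial in $t$ and a polynomial in its other arguments. Call $w$ an *image* if this expression vanishes for all $t>0$ and $x\in D$. By analyticity it is enough that it vanish for $x$ in an open subset of $D$.

*Step 2: $y$ is an image.* Let $\delta=\operatorname{dist}(y,\partial D)$, and let $\tau$ be the exit time of a Brownian motion $B$ from $D$. Then

$$p_t(x,y)-u(t,x)=\mathrm E_x\big[p_{t-\tau}(B_\tau,y);\ \tau<t\big].$$

Since $|B_\tau-y|\ge\delta$, every $t$-derivative of the right-hand side is $O(e^{-\delta^2/(3t)})$ as $t\downarrow0$. If $|x-y|<\delta/2$, applying $L_x$ shows that $R(t;a(x),|x-y|^2)$ tends to zero faster than every power of $t$. Being a Laurent polynomial, it vanishes.

*Step 3: reflections of images are images.* Let $w$ be an image, and let $\sigma$ be the reflection associated with a point of $\Sigma$. By analytic continuation, $R(t;a(x),|x-w|^2)$ vanishes for $x$ in a whole ball centred at that point. In this ball $a(\sigma x)=a(x)$, so

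$$R\big(t;a(x),|x-\sigma w|^2\big)=R\big(t;a(\sigma x),|\sigma x-w|^2\big)=0.$$

Thus every point of the orbit $Gy$ is an image.

*Step 4: counting.* Suppose that there are $m+1$ distinct images $w$. For generic $x\in D$, the operator $L_x$ is nonzero and the distances $|x-w|$ are distinct. The functions $p_t(x,w)$ are then $m+1$ linearly independent analytic solutions of an equation of order at most $m$, which is impossible. So $|Gy|\le m$ for every $y\in D$.

Taking $d+1$ affinely independent points $y$ shows that $G$ is finite. The barycentre of an orbit is fixed by $G$, so it lies on every mirror. No chamber of $G$ meets $\partial D$, so each lies in $D$ or outside its closure. This proves the first assertion. The last one follows from Proposition 1. ∎

**Corollary 1.** *A bounded interval has no bounded test. For almost every pair of endpoints, the double barrier crossing probability is not holonomic in $t$.*

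*Proof.* An interval $(a,b)$ is not a cone. Apply Theorem 1 and Lemma 1(a). ∎

## 3. The bounded-time algorithms

### 3.1. General setting

A *rational wedge* is a planar sector whose angle $\theta\in(0,2\pi)$ belongs to $\pi\mathbb Q$. It need not be convex. Call a region *elementary* if it is congruent to an orthogonal product of lines, chambers of finite reflection groups and rational wedges.

**Theorem 2.** *Every elementary region has a bounded test.*

The projections of a bridge onto orthogonal subspaces are independent bridges. So the theorem follows from Propositions 3 and 4, below. Throughout, we first reject endpoints outside $D$, and all variates drawn are independent.

### 3.2. Chambers

Let $D$ be a chamber of a finite group $G$ which fixes the origin and contains $N\ge1$ reflections. For $x,y\in D$ put $u_g=\langle x,y-gy\rangle$, which is positive for $g\ne1$. The method of images gives

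$$s_D(t;x,y)=\sum_{g\in G}\det(g)\,e^{-u_g/t}.\tag{4}$$

We replace this signed sum of exponentials by the piecewise rational function

$$\mathcal R(u)=\sum_{g\in G}\det(g)\,(1-u_g/u)_+^N,\qquad u>0.$$

**Algorithm 1.** (Chamber.)

1. *Draw exponential variables $E_0,\dots,E_N$ and a uniform variable $U$.*
2. *Output survival if $U<\mathcal R\big(t(E_0+\dots+E_N)\big)$. Otherwise output killing.*

**Proposition 3.** *Algorithm 1 is a bounded test for $D$.*

*Proof.* If $V$ has the gamma law of shape $N+1$, then $\mathrm E(1-c/V)_+^N=e^{-c}$ for $c\ge0$. By (4) it is therefore enough to show that $0\le\mathcal R\le1$.

We use the following result of Biane *et al.* (2009, Definition 5.4 and Theorem 5.5). There are a compact convex polytope $M\subset\mathbb R^N$ with nonempty interior, an affine map $\Pi$ and a constant $k$ such that

$$\int_Me^{\langle z,\Pi\xi\rangle}\,d\xi=k\,\frac{\sum_g\det(g)\,e^{\langle z,gy\rangle}}{\prod_{\alpha>0}\langle\alpha,z\rangle}.$$

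The product is over the positive roots. Take $z=\lambda x$ and put $\ell(\xi)=\langle x,y-\Pi\xi\rangle$. Inverting the Laplace transform in $\lambda$ gives, for some $k'>0$,

$$v(u):=\operatorname{vol}\{\xi\in M:\ell(\xi)\le u\}=k'\sum_g\det(g)(u-u_g)_+^N.$$

In particular, $\mathcal R(u)=v(u)/(k'u^N)\ge0$, and the minimum of $\ell$ on $M$ is $0$. Contracting $M$ towards a minimiser shows that $v(su)\ge s^Nv(u)$ for $0<s<1$. Thus $\mathcal R$ is nonincreasing. It equals $1$ for small $u$. ∎

### 3.3. Wedges

Let $D$ be the sector of arguments between $0$ and $\theta\in(0,2\pi)$. Let $x$ and $y$ have polar coordinates $(r,\alpha)$ and $(\rho,\beta)$, and put

$$\kappa=\frac\pi\theta,\quad z=\frac{r\rho}t,\quad c_*=\cos(\alpha-\beta),\quad A=\cos\kappa(\alpha-\beta),\quad B=\cos\kappa(\alpha+\beta).$$

Then $B<A$. The Bessel expansion of the heat kernel reads

$$s_D=P(z):=4\kappa\,e^{-c_*z}\sum_{k\ge1}I_{k\kappa}(z)\sin(k\kappa\alpha)\sin(k\kappa\beta).$$

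We take the Laplace transform in $z$, as Constales *et al.* (2018) did for dihedral Dunkl kernels. Define $T_\kappa(\cosh\sigma)=\cosh\kappa\sigma$. Using $\int_0^\infty e^{-z\cosh\sigma}I_\nu(z)\,dz=e^{-\nu\sigma}/\sinh\sigma$ and summing geometric series, we obtain, for large $\lambda$,

$$\int_0^\infty e^{-\lambda z}P(z)\,dz=\frac d{dc}\log\frac{T_\kappa(c)-A}{T_\kappa(c)-B},\qquad c=c_*+\lambda.\tag{5}$$

Put $n=\lceil\kappa\rceil$, $\gamma=\kappa/n\le1$ and $S=T_\gamma$, so that $T_\kappa=T_n\circ S$. The function $S$ is holomorphic off $(-\infty,-1]$ and increasing on $(-1,\infty)$. It maps the upper half-plane into itself, because $\operatorname{Im}\cosh\gamma(\sigma+i\phi)=\sinh\gamma\sigma\,\sin\gamma\phi$. On the real axis, $S$ will denote the boundary value from above.

Let $c_j=\cos(j\pi/n)$. For $1\le j\le n$, let $a_j$ and $b_j$ be the solutions in $[c_j,c_{j-1}]$ of $T_n=A$ and $T_n=B$, respectively. The largest of these $2n$ numbers is $a_1=\cos\gamma(\alpha-\beta)$, and all the others are strictly smaller. We have $S>a_1$ on $(c_*,\infty)$. Indeed, $S(c_*)=a_1$ if $|\alpha-\beta|\le\pi$, and $S(-1)\ge a_1$ otherwise.

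We now interpret the factors of (5), using the integral representation of functions preserving the upper half-plane (Schilling *et al.* (2012, Chapters 6 and 7)).

#### 3.3.1. A Cauchy coin

Let $C$ be a standard Cauchy variable. For $v\le a_1$ define

$$h_v(z)=\Pr(\operatorname{Re}w+C\operatorname{Im}w<v),\qquad w=S(c_*-E/z).$$

Given $w\ne v$, this probability equals $\pi^{-1}\arg(w-v)$. The function $\log(S-v)$ preserves the upper half-plane and has bounded imaginary part, which vanishes on $(c_*,\infty)$. Differentiating its Nevanlinna representation gives

$$\frac{S'(c)}{S(c)-v}=\frac1\pi\int_0^\infty\frac{\arg(S(c_*-u)-v)}{(\lambda+u)^2}\,du=\int_0^\infty e^{-\lambda z}h_v(z)\,dz.\tag{6}$$

#### 3.3.2. Exponential mixtures

Suppose that $n\ge2$. Then $\theta<\pi$, so $S(c_*)=a_1$. For $v\in[-1,a_1)$ put $\ell_v(s)=(a_1-v)/(s-v)$. The function $\lambda\mapsto\ell_v(S(c_*+\lambda))$ is a Stieltjes function, equal to $1$ at $0$ and to $0$ at infinity. Hence

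$$\ell_v(S(c_*+\lambda))=\int_0^\infty\frac u{u+\lambda}\,m_v(du)=\mathrm E\,e^{-\lambda Y(v)},\qquad Y(v)=E/V,\tag{7}$$

where $m_v$ is a probability measure and $V$ has law $m_v$.

By Stieltjes inversion, $m_v$ consists of at most one atom and a density. If $S(c_*-u)=v$ for some $u$, the atom is at $u$ and has mass $(a_1-v)/(uS'(c_*-u))$. This mass is read as $0$ when the derivative is infinite. The density is

$$\frac{(a_1-v)\operatorname{Im}S(c_*-u)}{\pi u\,|S(c_*-u)-v|^2},\qquad u>1+c_*.\tag{8}$$

Finally, put $\pi_j=(a_1-b_j)/(a_1-c_j)\in(0,1]$ for $1\le j<n$.

**Algorithm 2.** (Wedge.)

1. *If $n=1$, set $Y=0$ and $b=b_1$.*
2. *If $n\ge2$, set $b=-\infty$, draw Bernoulli variables $\epsilon_j$ with means $1-\pi_j$, and set*
$$Y=Y(b_n)+\sum_{j=2}^nY(a_j)+\sum_{j=1}^{n-1}\epsilon_jY(b_j).$$
3. *If $Y\ge z$, output killing and stop. Otherwise draw $E$ and $C$, and set $w=S(c_*-E/(z-Y))$.*
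4. *Output survival if $b<\operatorname{Re}w+C\operatorname{Im}w<a_1$. Otherwise output killing.*

To implement step 2 we need the following lemma, proved in Appendix A.

**Lemma 2.** *Let $f(q,u)$ be semialgebraic, and suppose that $f(q,\cdot)$ is a probability density on $\mathbb R$ for each value of the parameter $q$. Then there are an integer $k$ and a semialgebraic function $\Phi$ such that $\Phi(q,U_1,\dots,U_k)$ has density $f(q,\cdot)$ for every $q$, where the $U_i$ are independent uniform variables.*

**Proposition 4.** *For every $\theta\in(0,2\pi)$, Algorithm 2 outputs survival with probability $s_D(t;x,y)$. If $\theta\in\pi\mathbb Q$, it can be implemented as a bounded test.*

*Proof.* If $n=1$, then (5) and (6) give $P=h_{a_1}-h_{b_1}$, as required.

If $n\ge2$, the right-hand side of (5) is $\Psi(S(c))\,S'(c)/(S(c)-a_1)$, where

$$\Psi(s)=\frac{(s-a_1)\,T_n'(s)\,(A-B)}{(T_n(s)-A)(T_n(s)-B)}=\ell_{b_n}\prod_{j=2}^n\ell_{a_j}\prod_{j=1}^{n-1}\big(\pi_j+(1-\pi_j)\ell_{b_j}\big).$$

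To check the factorisation, note that $\pi_j+(1-\pi_j)\ell_{b_j}$ is a constant multiple of $(s-c_j)/(s-b_j)$. So both sides have the same zeros and poles, and both equal $1$ at $s=a_1$.

By (7), $\Psi(S(c))=\mathrm E\,e^{-\lambda Y}$. By (6) and uniqueness of Laplace transforms,

$$P(z)=\mathrm E[h_{a_1}(z-Y);\,Y<z],$$

both sides being continuous in $z$. This is the probability that the algorithm outputs survival.

If $\kappa$ is rational, then $S$ and all the parameters above are semialgebraic in their arguments. To draw from $m_v$, decide with one uniform variable whether to take the atom. Otherwise apply Lemma 2 to (8), divided by one minus the mass of the atom. ∎

## 4. Classification in dimensions at most three

**Theorem 3.** *For a region $D\subset\mathbb R^d$ with $d\le3$, the following are equivalent:*

*(a) $D$ has a bounded test;*

*(b) $D$ is semialgebraic and holonomic;*

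*(c) $D$ is elementary.*

Proposition 1 and Theorem 2 give (a)⇒(b) and (c)⇒(a). For $d\le2$, the implication (b)⇒(c) is contained in Theorem 1. In the rest of this section we assume (b), with $d=3$ and $D\ne\mathbb R^3$.

### 4.1. Reduction to the sphere

By Theorem 1, $D$ is the cone over a connected open set $\Omega\subset\mathbb S^2$ bounded by arcs of mirrors of a finite group $G$. If several sectors of $\Omega$ meet at one boundary point, we treat them as belonging to distinct points. This completes $\Omega$ to a compact surface with boundary, of Euler characteristic $\chi\le1$. It has $n$ corners, with angles $\theta_1,\dots,\theta_n$ in $\pi\mathbb Q\cap(0,2\pi)$ and different from $\pi$. The Gauss–Bonnet formula gives

$$|\Omega|=\sum_i\theta_i+(2\chi-n)\pi.\tag{9}$$

Let $\Lambda=(-\Delta_\Omega+\tfrac14)^{1/2}$, with Dirichlet conditions. Denote its eigenvalues by $\nu_j$ and its orthonormal eigenfunctions by $\phi_j$. For $\xi\in\Omega$ we have (Bañuelos and Smits (1997, Lemma 1))

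$$p^D_{1/z}(\xi,\xi)=ze^{-z}\sum_j\phi_j(\xi)^2I_{\nu_j}(z).$$

Choose $\xi$ at which no $\phi_j$ vanishes. The sum is then a holonomic generalised power series, with positive coefficients and exponents $\nu_j+2k$, $k\ge0$. Write an annihilating operator as $\sum_{i\ge0}z^iQ_i(z\,d/dz)$ with $Q_0\ne0$. The least exponent in each class modulo $1$ must be a root of $Q_0$. Hence *the $\nu_j$ lie in finitely many classes modulo $1$.*

### 4.2. Comparison with lunes

Put $\mu_\Omega=\sum_j(\delta_{\nu_j}+\delta_{-\nu_j})$. Let $\mu_\theta$ be the same measure for the lune of angle $\theta$, whose eigenvalues are $k\pi/\theta+l+\frac12$, $k\ge1$, $l\ge0$. Define

$$\sigma=2\mu_\Omega-\sum_i\mu_{\theta_i}-(2\chi-n)\mu_\pi.$$

We claim that, near the origin, the Fourier transform of $\sigma$ is a multiple of $\delta_0$. The Fourier transform of $\mu_\Omega$ is $2\operatorname{Tr}\cos t\Lambda$. Pair it with a test function $f$ supported in $(-t_0,t_0)$. By finite propagation speed, the diagonal of the resulting kernel at a point depends only on the intrinsic ball of radius $t_0$ about that point.

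For small $t_0$, cut $\Omega$ into an interior part, collars perpendicular to its sides, and corner pieces depending only on the angles. The trace then takes the form

$$|\Omega|\,J_2(f)+|\partial\Omega|\,J_1(f)+\sum_iJ_{0,\theta_i}(f),$$

and the same functionals serve for the lunes. In $\sigma$ the corner terms cancel, and so do the area terms, by (9).

It remains to identify $J_1$. The eigenvalue $l+\frac12$ has multiplicity $l$ on the hemisphere and $2l+1$ on the sphere. So $\mu_\pi-\frac12\mu_{\mathbb S^2}=-\frac12\sum_{\nu\in\mathbb Z+1/2}\delta_\nu$. By Poisson summation, $J_1(f)$ is a multiple of $f(0)$. This proves the claim.

Let $\tau$ denote translation by $1$. The Fourier transform of $(1-\tau)\sigma$ now vanishes near the origin, and Weyl's law lets us apply the first of the following lemmas. They are proved in Appendices B and C.

**Lemma 3.** *Let $\mu$ be a signed measure carried by finitely many cosets of $\mathbb Z$, with integer masses $\mu(\{x\})=O(1+x^2)$. If its Fourier transform vanishes near the origin, then $Q(\tau)\mu=0$ for some nonzero polynomial $Q$.*

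**Lemma 4.** *Put $\mathcal T_\Omega(h)=h^2\operatorname{Tr}\big[\cos(2\pi\Lambda)e^{-h^2\Lambda^2}\big]$. Then $\limsup_{h\downarrow0}\mathcal T_\Omega(h)\le0$.*

### 4.3. Proof of Theorem 3

By Lemma 3, the masses of $\sigma$ on each coset $a+\mathbb Z$ satisfy a linear recurrence with constant coefficients on the whole of $\mathbb Z$. They grow polynomially, so they are finite sums of terms $Q_\omega(k)\omega^k$, with $Q_\omega$ polynomials and $|\omega|=1$. Since $\cos2\pi x$ is constant on each coset, Poisson summation gives

$$h^2\int\cos(2\pi x)e^{-h^2x^2}\,\sigma(dx)=\sum_{j=0}^{J}k_jh^{1-2j}+o(1)$$

for some constants $k_j$. The left-hand side is bounded, by Weyl's law. So $k_j=0$ for $j\ge1$, and the left-hand side tends to $0$.

For the lune of angle $\theta$, with $\kappa=\pi/\theta$,

$$\mathcal T(h)=-h^2\sum_{k\ge1,\,l\ge0}\cos(2\pi k\kappa)\,e^{-h^2(k\kappa+l+1/2)^2}.$$

This tends to $-\theta/(2\pi)$ if $\kappa$ is an integer. Otherwise it tends to $0$, by summation by parts in $k$.

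Call a corner *reflecting* if $\pi/\theta_i$ is an integer. The last two paragraphs show that

$$2\lim_{h\downarrow0}\mathcal T_\Omega(h)=-\frac1{2\pi}\Big(\sum_{\text{reflecting}}\theta_i+(2\chi-n)\pi\Big).$$

Lemma 4 therefore gives

$$\sum_{\text{reflecting}}\theta_i\ge(n-2\chi)\pi.\tag{10}$$

Let $k$ be the number of nonreflecting corners. If $k=0$, then $\Omega$ is locally convex, hence convex, and all its angles are submultiples of $\pi$. It is then the section of a chamber (Coxeter (1934)).

Suppose that $k\ge1$. A reflecting angle is at most $\pi/2$, so (10) implies $n+k\le4\chi$. Hence $\chi=1$ and $n\le3$.

- The case $n=1$ cannot occur, because a geodesic loop on the sphere closes without a corner.
- If $n=2$, the two sides lie on distinct great circles and do not cross. So $\Omega$ is a lune, and $D$ is the product of a rational wedge and a line.
- If $n=3$, then $k=1$, and (10) forces the other two angles to equal $\pi/2$. Place the side between them on the equator. The other two sides follow distinct great circles through the poles and cannot cross, so they end at the first pole which they reach. Thus $D$ is the product of a rational wedge and a half-line.

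In every case $D$ is elementary. ∎

## 5. Examples

Consider two Brownian motions with correlation $\varrho\in(-1,1)$, each with a single barrier. If killing occurs when either barrier is reached, a linear change of coordinates gives a wedge of angle $\arccos(-\varrho)$. A bounded test exists exactly when this angle belongs to $\pi\mathbb Q$. By Niven's theorem (Niven (1956)), the only rational correlations with this property are $0$ and $\pm\frac12$.

If instead killing requires both components to be beyond their barriers at the same time, the angle is $2\pi-\arccos(-\varrho)$. Here $n=1$, and Algorithm 2 needs only one exponential and one Cauchy variable. For $\theta=\pi$, the same algorithm has $S(c)=c$ and reduces to (2).

Now take three Brownian motions with common correlation $\varrho\in(-\frac12,1)$, killed when any of three single barriers is reached. By Theorem 3, a bounded test exists only for $\varrho=0$. For $\varrho=\frac12$ the walls generate the finite group $A_3$, and every pair of components has a bounded test, but the triple has none. So the necessary condition of Theorem 1 is not sufficient in dimension three. The complement of a closed octant is another example.

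## 6. Conclusions

In the algebraic model of Definition 1, the unbounded loop of Casella and Roberts for the double barrier cannot be removed. An unbounded running time is also unavoidable for every region which is not a polyhedral cone. For elementary regions, Algorithms 1 and 2 can replace their crossing subroutine at a bounded cost per skeleton interval, although the size of the skeleton remains random. We have not optimised the constants in Lemma 2 or studied the algorithms numerically.

Three questions remain open.

- For $d\ge4$ there is a gap between Theorems 1 and 2. We expect Theorem 3 to hold there, but have not proved it.
- Domains with slits, such as the plane with a segment removed, are not regions in our sense and are not classified here.
- The impossibility results depend on the permitted operations. With transcendental functions, Algorithm 2 has no loop for any $\theta\ge\pi$, rational or not. We do not know whether nested exponentials and logarithms, without the floor function, would suffice for a double barrier.

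## Appendix A. Semialgebraic densities (proof of Lemma 2)

By cell decomposition and the monotonicity theorem, all choices below can be made semialgebraically in $q$, after splitting the parameter set into finitely many pieces. All constants and all numbers of intervals are bounded independently of $q$.

*An envelope.* Split $\mathbb R$ into intervals on which $f(q,\cdot)$ is monotone, and discard those on which it vanishes. Since $f$ is integrable, a translation and a reflection turn each of them into an interval $(0,l)$, $l\le\infty$, on which $f$ is nonincreasing. There the function $\eta(v)=vf(q,v)$ satisfies

$$\eta\le1,\qquad\int\eta(v)\,\frac{dv}v\le1.$$

Split again so that $\eta$ is monotone. On a piece where $\eta$ is nonincreasing and not identically zero, the left endpoint $v_0$ is positive. For $v_0s$ in that piece we have $\eta(v_0s)\le1/\log s$. The supremum of $\eta(v_0s)$ over all such $q$ is a bounded semialgebraic function of $s>1$ which tends to zero. It is therefore $O(s^{-\delta})$ for some rational $\delta>0$. Pieces where $\eta$ is nondecreasing are treated in the same way, from their right endpoint.

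It follows that $f\le Kg$ almost everywhere, for a constant $K\ge1$. Here $g$ is an equally weighted mixture of boundedly many translates and reflections of densities

$$\frac\delta{2v}\min\Big(\frac v{v_0},\frac{v_0}v\Big)^\delta,\qquad v>0.$$

The distribution function of $g$ is semialgebraic. Using it as a change of variable, we may assume that $f$ is a density on $(0,1)$ with $f\le K$.

*Stopping the rejection loop.* We use a variant of the acceptance–complement method (Kronmal and Peterson (1981), Devroye (2026)). The set $\{f\ge\frac12\}$ is a union of boundedly many intervals, of total length at least $1/(2K)$. The uniform density $f_0$ on this set can be sampled semialgebraically, and $f_0\le4Kf$.

Choose $k$ so large that $\varepsilon=(1-1/(2K))^k\le1/(4K)$. Then $f_1=(f-\varepsilon f_0)/(1-\varepsilon)$ is a density bounded by $2K$. Run at most $k$ rounds of rejection sampling for $f_1$, with uniform proposals and bound $2K$. They all fail with probability exactly $\varepsilon$, and in that case we sample from $f_0$. The output has density $(1-\varepsilon)f_1+\varepsilon f_0=f$. ∎

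## Appendix B. Integer measures with a spectral gap (proof of Lemma 3)

The lemma is related to the Pólya–Carlson theorem, and to the periodicity argument of Iosevich and Kolountzakis (2013) for sets of finite local complexity.

Let the Fourier transform of $\mu$ vanish on $(-t_0,t_0)$, and let $L$ be a large integer. Consider the $2^{L^2}$ measures $\sum_{i\in I}\tau^i\mu$ with $I\subset\{1,\dots,L^2\}$. On $[-L,L]$ they are carried by $O(L)$ fixed points and have integer masses $O(L^6)$. So there are only $\exp(O(L\log L))$ possible restrictions, and two of them coincide.

Their difference $\mu'=Q(\tau)\mu$, with $Q\ne0$, vanishes on $[-L,L]$. It has the same spectral gap as $\mu$, and $|\mu'(\{x\})|=O(|x|^6)$ uniformly in $L$. We show that $\mu'=0$.

If not, let $X>L$ be the least modulus of a point in its support. By symmetry we may assume that $\mu'(\{X\})\ne0$. Fix $\eta>0$ such that distinct moduli of points in the given cosets differ by more than $2\eta$. Put $X_1=X+\eta$, fix $\varepsilon<t_0/10$, and let

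$$\Phi(x)=(x+X)\Bigg(\frac{\sin\big(\varepsilon\sqrt{x^2-X_1^2}\big)}{\varepsilon\sqrt{x^2-X_1^2}}\Bigg)^{10}.$$

This function is entire of exponential type $10\varepsilon$ and is $O(|x|^{-9})$ on the real line. Hence $\int\Phi\,d\mu'=0$. To justify the pairing, multiply $\Phi$ by Schwartz functions with shrinking spectrum which tend boundedly to $1$.

We have $\Phi(-X)=0$. Also $\Phi(X)\ge e^{c\sqrt X}$ for large $L$, with $c>0$ independent of $L$. Every other point of the support has $|x|\ge X_1+\eta$, and there

$$|\Phi(x)|=O\big(|x|^{-4}(|x|-X_1)^{-5}\big).$$

These points contribute $O(X^2)$ in total. Since $|\mu'(\{X\})|\ge1$, we obtain $e^{c\sqrt X}=O(X^2)$. This is false for large $L$. ∎

## Appendix C. The sign of the wave trace (proof of Lemma 4)

We use the geometric optics underlying the trace formula of Duistermaat and Guillemin (1975). Work in an area-preserving chart containing $\Omega$. Choose $a\in C_c^\infty(\mathbb R^2)$ with $\|a\|_2=1$, and define

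$$w_h(x)=h^{-1/2}a\big((x-q)/\sqrt h\big)e^{i\xi\cdot x/h}.$$

We first show that, for almost every $(q,\xi)\in T^*\Omega$,

$$\limsup_{h\downarrow0}\,\langle\cos(2\pi\Lambda)w_h,w_h\rangle\le0.\tag{11}$$

Let $\Lambda_0=(-\Delta_{\mathbb S^2}+\frac14)^{1/2}$ and $u(t)=e^{-it\Lambda_0}w_h$. Let $\gamma$ be the unit speed great circle determined by $(q,\xi)$. By propagation of semiclassical wavefront sets (Zworski (2012)), $u(t)$ and all its derivatives are $O(h^\infty)$ outside any fixed neighbourhood of $\gamma(t)$, uniformly for $|t|\le2\pi$. The spectrum of $\Lambda_0$ lies in $\mathbb Z+\frac12$, so $u(\pm2\pi)=-w_h$.

For almost every $(q,\xi)$, the point $q$ is fixed by no nontrivial element of $G$, and $\gamma$ crosses the mirrors transversally and one at a time. The billiard trajectory in $\Omega$ starting from $(q,\xi)$ is then $g(t)^{-1}\gamma(t)$. Here $g(0)=1$, and $g(t)\in G$ is multiplied by a reflection at each of finitely many bounces.

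Let $\tilde u(t)$ be $u(t)$ cut off smoothly to a sufficiently small ball about $\gamma(t)$. For $x\in\Omega$ put

$$v(t,x)=\det(g(t))\,\tilde u(t,g(t)x).$$

Around each bounce, use instead the sum of the two such terms corresponding to the values of $g$ before and after it. The added term vanishes on $\Omega$ at the ends of that short time interval, so $v$ is smooth. It satisfies the Dirichlet condition, and $(\partial_t^2+\Lambda^2)v=O(h^\infty)$.

The function $v(t)+v(-t)$ has initial data $(2w_h,0)$. By Duhamel's formula,

$$2\cos(2\pi\Lambda)w_h=-\sum_\pm\det(g_\pm)\,w_h\circ g_\pm+O(h^\infty),\qquad g_\pm=g(\pm2\pi).$$

If $g_\pm=1$, the corresponding term has inner product $-1$ with $w_h$. Otherwise its support is disjoint from that of $w_h$ for small $h$. This proves (11).

Now $K_h=(1-\cos2\pi\Lambda)e^{-h^2\Lambda^2}$ is a positive trace class operator. Extending it by zero outside $\Omega$, the resolution of the identity by the functions $w_h$ gives

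$$h^2\operatorname{Tr}K_h=(2\pi)^{-2}\iint\langle K_hw_h,w_h\rangle\,dq\,d\xi.$$

For $q\in\Omega$ we have $\|(h^2\Lambda^2-|\xi|_q^2)w_h\|\to0$, and hence $\|e^{-h^2\Lambda^2}w_h-e^{-|\xi|_q^2}w_h\|\to0$. By (11) and Fatou's lemma,

$$\liminf_{h\downarrow0}h^2\operatorname{Tr}K_h\ge(2\pi)^{-2}\iint_{T^*\Omega}e^{-|\xi|_q^2}\,dq\,d\xi=\frac{|\Omega|}{4\pi}.$$

By Weyl's law, the right-hand side is the limit of $h^2\operatorname{Tr}e^{-h^2\Lambda^2}$. Subtracting proves the lemma. ∎

## References

BAÑUELOS, R. AND SMITS, R. G. (1997). Brownian motion in cones. *Prob. Theory Relat. Fields* **108**, 299–319.

BERNSTEIN, I. N. (1972). The analytic continuation of generalized functions with respect to a parameter. *Funct. Anal. Appl.* **6**, 273–285.

BESKOS, A., PAPASPILIOPOULOS, O. AND ROBERTS, G. O. (2006). Retrospective exact simulation of diffusion sample paths with applications. *Bernoulli* **12**, 1077–1098.

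BIANE, P., BOUGEROL, P. AND O'CONNELL, N. (2009). Continuous crystal and Duistermaat–Heckman measure for Coxeter groups. *Adv. Math.* **221**, 1522–1583.

BOGOSEL, B., PERROLLAZ, V., RASCHEL, K. AND TROTIGNON, A. (2020). 3D positive lattice walks and spherical triangles. *J. Combin. Theory A* **172**, 105189.

BOSTAN, A., RASCHEL, K. AND SALVY, B. (2014). Non-D-finite excursions in the quarter plane. *J. Combin. Theory A* **121**, 45–63.

BOUSQUET-MÉLOU, M. AND MISHNA, M. (2010). Walks with small steps in the quarter plane. *Contemp. Math.* **520**, 1–39.

BRAS, P. AND KOHATSU-HIGA, A. (2023). Simulation of reflected Brownian motion on two dimensional wedges. *Stoch. Process. Appl.* **156**, 349–378.

CASELLA, B. AND ROBERTS, G. O. (2008). Exact Monte Carlo simulation of killed diffusions. *Adv. Appl. Prob.* **40**, 273–291.

CONSTALES, D., DE BIE, H. AND LIAN, P. (2018). Explicit formulas for the Dunkl dihedral kernel and the $(\kappa,a)$-generalized Fourier kernel. *J. Math. Anal. Appl.* **460**, 900–926.

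COXETER, H. S. M. (1934). Discrete groups generated by reflections. *Ann. Math.* **35**, 588–621.

DARLING, D. A. (1983). On the supremum of a certain Gaussian process. *Ann. Prob.* **11**, 803–806.

DEVROYE, L. (1996). Random variate generation in one line of code. In *Proc. 1996 Winter Simulation Conf.*, pp. 265–272.

DEVROYE, L. (2026). The acceptance-complement method revisited. Preprint, arXiv:2607.21275.

DUISTERMAAT, J. J. AND GUILLEMIN, V. W. (1975). The spectrum of positive elliptic operators and periodic bicharacteristics. *Invent. Math.* **29**, 39–79.

ESCOBAR, M., FERRANDO, S. AND WEN, X. (2013). Three dimensional distribution of Brownian motion extrema. *Stochastics* **85**, 807–832.

GOHIER, L., HUMBERT, E. AND RASCHEL, K. (2025). Enumeration of walks in multidimensional orthants and reflection groups. Preprint, arXiv:2501.05654.

GRABINER, D. J. (1999). Brownian motion in a Weyl chamber, non-colliding particles, and random matrices. *Ann. Inst. H. Poincaré Prob. Statist.* **35**, 177–204.

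GROENEBOOM, P. (1989). Brownian motion with a parabolic drift and Airy functions. *Prob. Theory Relat. Fields* **81**, 79–109.

HILLAIRET, L., JENNE, H. AND RASCHEL, K. (2021). Lattice walks confined to an octant in dimension 3: (non-)rationality of the second critical exponent. Preprint, arXiv:2112.03567.

IOSEVICH, A. AND KOLOUNTZAKIS, M. N. (2013). Periodicity of the spectrum in dimension one. *Anal. PDE* **6**, 819–827.

IYENGAR, S. (1985). Hitting lines with two-dimensional Brownian motion. *SIAM J. Appl. Math.* **45**, 983–989.

KELLER, J. B. (1953). The scope of the image method. *Commun. Pure Appl. Math.* **6**, 505–512.

KRONMAL, R. A. AND PETERSON, A. V. (1981). A variant of the acceptance-rejection method for computer generation of random variables. *J. Amer. Statist. Assoc.* **76**, 446–451.

LOUCHARD, G. (1984). Kac's formula, Lévy's local time and Brownian excursion. *J. Appl. Prob.* **21**, 479–499.

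NIVEN, I. (1956). *Irrational Numbers*. Mathematical Association of America.

OAKU, T. (2013). Algorithms for integrals of holonomic functions over domains defined by polynomial inequalities. *J. Symbolic Comput.* **50**, 1–27.

SCHILLING, R. L., SONG, R. AND VONDRAČEK, Z. (2012). *Bernstein Functions*, 2nd edn. De Gruyter, Berlin.

STANLEY, R. P. (1980). Differentiably finite power series. *Europ. J. Combin.* **1**, 175–188.

VAN DEN DRIES, L. (1998). *Tame Topology and O-minimal Structures*. Cambridge University Press.

ZWORSKI, M. (2012). *Semiclassical Analysis*. American Mathematical Society, Providence, RI.
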